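# The Price of Short Notice in Model Reference Control with Shrinking State and Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much slack a model reference controller needs when its error and input bounds are announced only a short time $h$ in advance. The plant is linear and time-invariant, with matched uncertainty, a known input matrix, exact state measurement and no disturbance. The bounds are nonincreasing, and the input bound is at least a fixed multiple of the error bound and of the reference signals. Suppose the controllability index is $\mu\ge2$. The least factor by which a deterministic controller must enlarge both bounds, to succeed whenever a clairvoyant controller does, is of exact order
$$h^{-\mu(1-1/\mu)^{\mu}}\qquad(h\to0).$$
The same law holds without preview if the bounds decay at relative rate at most $1/h$. An explicit controller attains this order without knowing the system matrix, and knowing it does not improve the order. We also determine how additional input slack lowers the exponent.

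## I. Introduction

Time-varying barrier Lyapunov functions [2], prescribed performance control [3] and funnel control [4] confine a tracking error to a shrinking envelope. Ghosh and Bhasin [1] let the input envelope shrink as well, to model battery depletion and thermal derating in model reference adaptive control. Their control law reads the two envelopes, and one derivative, at the current instant. Derating is rarely known far ahead, which suggests a question: *if a pair of envelopes can be met by someone who knows them in advance, how nearly can they be met by a controller that learns them as they arrive?*

While the envelopes are generous, a clairvoyant controller could remove the error quickly. An early collapse of the envelopes is therefore feasible, and a causal controller must hurry. Hurrying makes the derivatives of the error large. If the envelopes then drop only part of the way, a clairvoyant controller would have moved slowly, and the causal one is caught at speed with weakened brakes. This trap can be sprung $\mu-1$ times, and we show that nothing worse can happen.

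The works closest to this question address other quantities. Feasibility conditions for particular controllers appear in [1], [4], [7], and [5] widens the funnel under saturation. For second-order plants with degraded actuators, [6] gives sufficient conditions and compares them with an exact scalar braking calculation. Preview of *disturbances* is studied in [8], where the loss of safety decays exponentially for long previews, and in [9]. Predictive control with initially unknown constraints is treated in [10], and limits on safe learning of the *plant* in [11]. The cost of fast steering [12] and the peaking phenomenon [13] concern a known deadline or decay rate. We know of no earlier sharp bound for envelopes revealed online. The comparison with a clairvoyant is that of competitive analysis [14].

### A. Contributions

Under Assumptions 1 and 2 below, and for $\mu\ge2$, we obtain three results.

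1. An optimization-free controller meets every feasible pair of envelopes up to a factor $O(h^{-\mu(1-1/\mu)^\mu})$ (Theorem 1).
2. No deterministic controller achieves a smaller order, even for a known plant (Theorem 2).
3. Both theorems allow the input a further factor $h^{-\delta}$, where $0\le\delta\le1$ and $\delta<1$ if $\mu=2$. They give the exact exponent for each such $\delta$.

### B. Notations

The norm $\|\cdot\|$ is Euclidean, $\mathbf 1\{\cdot\}$ is the indicator function, $*$ is convolution, and $t_+=\max\{t,0\}$. Inequalities between vectors are entrywise. The space $W^{k,\infty}$ consists of functions with $k$ locally bounded weak derivatives. The letter $c$ denotes positive constants that may change between occurrences. They depend only on the data $A_r,B,B_r,\bar K_x,L,\delta$ introduced below, and never on $h$ or the envelopes.

## II. Problem Formulation and Preliminaries

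### A. Problem Statement

As in [1], the plant and reference model are
$$\dot x=Ax+Bu,\qquad \dot x_r=A_rx_r+B_rr,\qquad A+BK_x=A_r,\quad BK_r=B_r.\tag{1}$$
The matrices $A_r,B_r,B$ are known, $A_r$ is Hurwitz, and $B\in\mathbb R^{n\times m}$ has full column rank. The gain $K_x$ is unknown, with $\|K_x\|\le\bar K_x$, and $r$ is piecewise continuous. With $e=x-x_r$, the constraints are
$$\|e(t)\|\le\phi_e(t),\qquad\|u(t)\|\le\phi_u(t),\qquad t\ge0.\tag{2}$$

**Assumption 1.** The envelopes $\phi_e,\phi_u$ are positive, nonincreasing and $C^1$. They satisfy $-\dot\phi_e\le\lambda\phi_e$ and $-\dot\phi_u\le\lambda\phi_u$ for a known $\lambda\in(0,\infty]$, where $\lambda=\infty$ means no rate limit.

**Assumption 2.** For a known $L\ge1$ and all $t$, $\max\{\phi_e(t),\|x_r(t)\|,\|r(t)\|\}\le L\phi_u(t)$.

Condition C1 of [1] implies Assumption 2 whenever its coefficient $\alpha_1$ is positive.

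An *instance* consists of $K_x$, the initial states, $r$ and the envelopes, subject to these assumptions. It is *feasible* if some measurable input, chosen with full knowledge of the instance, satisfies (2).

A *controller with preview* $\theta\ge0$ is a deterministic rule that computes $u(t)$ from $x,x_r,r$ on $[0,t]$ and the envelopes on $[0,t+\theta]$. In particular, changing the envelopes after $t+\theta$ does not change the trajectory up to $t$. The controller *achieves the margins* $(C_e,C_u)$ if, on every feasible instance,
$$\|e\|\le C_e\phi_e,\qquad\|u\|\le C_u\phi_u.$$
Thus it respects given hard limits whenever those limits, divided by $C_e$ and $C_u$, define a feasible instance. The *warning time* is
$$h=\theta+1/\lambda.$$

### B. Normal Form

Let $\mu$ be the least $k$ for which $[B,A_rB,\dots,A_r^{k-1}B]$ reaches its largest rank. There are coordinates $z=Te$, independent of $K_x$, consisting of a possibly empty autonomous block $\dot z_0=A_0z_0$ and $m$ chains $(y_\alpha,\dot y_\alpha,\dots,y_\alpha^{(\mu_\alpha-1)})$. The chains satisfy $\max_\alpha\mu_\alpha=\mu$ and
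$$y_\alpha^{(\mu_\alpha)}=w_\alpha,\qquad w=Du+\Delta,\qquad\|\Delta\|\le\bar\Delta:=c_\Delta(\|e\|+\|x_r\|+\|r\|).\tag{3}$$
Here $D$ is invertible, and $D$ and $c_\Delta$ are known.

To obtain (3), write $\dot e=A_re+B(u-K_xx-K_rr)$ and take the Kalman decomposition of $(A_r,B)$. A feedback makes the spectra of the two diagonal blocks disjoint, and a Sylvester equation then removes their coupling. By Brunovský's theorem [15], feedback and changes of state and input coordinates turn the controllable block into integrator chains. All feedback terms are collected in $\Delta$.

### C. Time Scales

Let $\mu\ge2$ and $\delta\in[0,1]$, with $\delta<1$ if $\mu=2$. Starting from $f_{\mu-1}=\mu-1$, define for $k=\mu-1,\dots,1$
$$\sigma_k=\min\Big\{\frac{f_k+\delta}{\mu},\frac{f_k}{\mu-1}\Big\},\qquad f_{k-1}=f_k-\sigma_k,\tag{4}$$
and put $\gamma=\gamma_\mu(\delta)=f_0$. Then $\gamma>0$ and
$$0<\sigma_1<\dots<\sigma_{\mu-1}=(\mu-1+\delta)/\mu\le1.$$
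The first entry of the minimum is active when $\delta=0$, and the second when $\delta=1$. Hence
$$\gamma_\mu(0)=\mu(1-1/\mu)^\mu,\qquad\gamma_\mu(1)=\gamma_{\mu-1}(0)\quad(\mu\ge3\text{ in the latter}).\tag{5}$$

For $0<h<1$ and $1\le k<\mu$, set
$$S_k=h^{1-\sigma_k},\qquad\rho_k=\frac1{S_1\cdots S_k},\qquad\Gamma=h^{-\gamma},\qquad\kappa(s)=\min\{h^{-\delta},s/h\},\tag{6}$$
with $S_\mu=\rho_0=1$. By (4), $f_k-\gamma=\sigma_1+\dots+\sigma_k$ and $f_k=\mu\sigma_k-\min\{\delta,\sigma_k\}$. Therefore
$$\rho_{\mu-1}=\Gamma,\qquad\rho_k=\Gamma\,\kappa(S_k)\,h^{\mu-k}S_k^{-\mu}\quad(1\le k<\mu).\tag{7}$$
The left side of the second identity is the peak of the $k$th derivative forced by the successive deadlines $S_1,\dots,S_k$. The right side is the amount that can be braked away within the warning time.

We also fix two smooth functions. The cutoff $\chi$ equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. The kernel $\eta$ is supported in $(1,2)$, has integral $1$, and has vanishing moments of orders $1,\dots,\mu$. Convolution with $\eta_h=h^{-1}\eta(\cdot/h)$ fixes polynomials of degree at most $\mu$.

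## III. Constrained Control Design

The controller combines a planner, whose maneuvers can be abandoned safely, with a feedback that removes the uncertainty. Both use the delayed envelopes
$$\phi(t)=\phi_e((t-1/\lambda)_+),\qquad\psi(t)=L\phi_u((t-1/\lambda)_+).\tag{8}$$
These are known a time $h$ ahead. They satisfy $\phi_e\le\phi\le3\phi_e$, $L\phi_u\le\psi\le3L\phi_u$ and $\max\{\phi,\|x_r\|,\|r\|\}\le\psi$.

### A. A Necessary Condition

Define the nonincreasing function $g$ and its weighted integrals by
$$g(s)=\min\{\psi(s),\phi(s)/s\},\qquad I_p(t)=\int_0^ts^{p-1}g(s)\,ds.\tag{9}$$
The next lemma uses the standard representation of a function through kernels with vanishing moments.

**Lemma 1.** *Let $1\le p\le\mu$, and let $\zeta\in W^{p,\infty}$ satisfy $|\zeta|\le\phi$, $|\zeta^{(p-1)}|\le\phi$ and $|\zeta^{(p)}|\le\psi$. Then $|\zeta(0)|\le c(\phi(t)+I_p(t))$ for all $t\ge0$.*

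*Proof.* Put $\Phi(s)=\int\zeta(s\xi)\eta(\xi)\,d\xi$. Then $\Phi(0)=\zeta(0)$, $|\Phi(t)|\le c\phi(t)$, and
$$s\Phi'(s)=-\int\zeta(s\xi)\,(\xi\eta(\xi))'\,d\xi.$$
The moments of $(\xi\eta)'$ of orders $0,\dots,\mu$ vanish, so it is the $p$th derivative of a smooth function supported in $(1,2)$. Integrating by parts $p$ times, or $p-1$ times, gives
$$|s\Phi'(s)|\le c\min\{s^p\psi(s),s^{p-1}\phi(s)\}=cs^pg(s).$$
Divide by $s$ and integrate over $(0,t)$. ∎

A chain coordinate has *depth* $p$ if it is of the form $y_\alpha^{(\mu_\alpha-p)}$. A trajectory satisfying (2) has $\|z\|\le c\phi$ and $\|w\|\le c\psi$. Hence, on a feasible instance, the initial value $a$ of any coordinate of depth $p$ obeys
$$|a|\le c_N(\phi(t)+I_p(t))\qquad\text{for all }t\ge0,\tag{10}$$
with a known constant $c_N$.

### B. Interruptible Planner Design

**Lemma 2.** *There is $b\ge4$, depending only on $\mu$, with the following property. Let $0\le d<\mu$ and $\tau,\rho>0$, and let $|\pi_i|\le\rho\tau^{d-i}$ for $0\le i\le d$. Then some $P\in W^{d+1,\infty}$ on $[\tau,b\tau]$ satisfies*
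$$P^{(i)}(\tau)=\pi_i,\quad P^{(i)}(b\tau)=0\quad(i\le d),\qquad|P^{(d)}|\le\rho,\quad|P^{(d+1)}|\le\rho/\tau.$$

*Proof.* By scaling, take $\tau=\rho=1$. On $[1,2]$ let $P^{(d+1)}=-\pi_d$, so that $P^{(d)}(2)=0$. Let $Q$ be the Taylor polynomial of $P$ at $2$ of degree $d-1$, with $Q=0$ if $d=0$. Its coefficients are bounded in terms of $\mu$. On $[2,b]$ put $P(t)=Q(t)\chi(t/b)$. Leibniz's rule gives $|P^{(d)}|\le c/b$ and $|P^{(d+1)}|\le c/b^2$ there. Choose $b$ large. ∎

Fix $0\le j<\mu$, and write $p=\mu-j$ and $I=I_p$. The planner steers a chain $Y$ of length $\mu$ from $Y^{(i)}(0)=\mathbf 1\{i=j\}$ to rest, under the normalization
$$\phi(t)+I(t)\ge R\qquad\text{for all }t\ge0.\tag{11}$$
The constant $R\ge2$ is fixed in Lemma 3. The planner distinguishes two cases at time $0$.

*Case 1: $I(h)\ge1$.* Choose $t_*\le h$ with $I(t_*)=1$, and set
$$Y(t)=\frac{t^j}{j!}\int_0^{t_*}\chi(t/s)\,dI(s).\tag{12}$$

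*Case 2: $I(h)<1$.* We construct a draft $\bar Y$ on $\mathbb R$ and set $Y=\eta_h*\bar Y$. Smoothing a trajectory by a filter of finite length is a familiar device [16].

For $t\le h$ let $\bar Y(t)=t^j/j!$, and assign this half-line the *level* $j$. Continue over the blocks $[\tau,b\tau]$ with $\tau=h,bh,b^2h,\dots$. The level of a block is the least $d\in\{j,\dots,\mu-1\}$ with $\tau<S_{d+1}$.

At the start of a block, continue the derivatives of $\bar Y$ up to the previous level, and start any further derivatives of order at most $d$ from zero. Apply Lemma 2 to these data with $\rho=\rho_d/\rho_j$, and put
$$\bar Y^{(d+1)}(t)=P^{(d+1)}(t)\,\mathbf 1\Big\{\Gamma h^{\mu-d-1}G(t+2h)\ge\frac{\rho_d}{\rho_j\tau}\Big\},\qquad G=\min\Big\{h^{-\delta}\psi,\frac\phi h\Big\}.\tag{13}$$
If the indicator equals $1$ throughout, the block *succeeds*. We then set $\bar Y=0$ afterwards, keeping the level $d$. Otherwise the block *fails*, and the next one begins.

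In both cases, $Y$ on $[0,t]$ depends only on the envelopes on $[0,t+h]$.

**Lemma 3.** *There is $R$, depending only on $\mu$ and $\delta$, such that the following holds for $0<h<1$. If $\phi\le\psi$ are continuous, positive and nonincreasing and satisfy (11), then $Y\in W^{\mu,\infty}$ is well defined, has the required initial data, vanishes for $t\ge1$, and satisfies*
$$|Y^{(i)}|\le c\Gamma\phi\quad(i<\mu),\qquad|Y^{(\mu)}|\le c\Gamma h^{-\delta}\psi.\tag{14}$$

*Proof. Case 1.* With $\chi_j(\xi)=\xi^j\chi(\xi)/j!$, we have for $t>0$
$$Y^{(i)}(t)=\int_0^{t_*}s^{j-i}\chi_j^{(i)}(t/s)\,dI(s).$$
This vanishes for $t\ge t_*$. On $[0,t_*]$, (11) gives $\phi\ge1$.

For $i\le j$ the integral is bounded by $c$, and it tends to $\mathbf 1\{i=j\}$ as $t\downarrow0$ by dominated convergence. For $i>j$ only $s\in[t,2t]$ contributes, so $|Y^{(i)}(t)|\le ct^{\mu-i}g(t)$. This is at most $c\psi(t)$ if $i=\mu$. If $i<\mu$, it is at most $c\phi(t)$ and tends to $0$ as $t\downarrow0$.

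*Case 2, Step 1: failures do not accumulate.* We claim that on a block of level $d$,
$$|\bar Y^{(i)}(t)|\le(\rho_d/\rho_j)\,t^{d-i},\qquad i\le d.\tag{15}$$
This holds at $t=h$ with $d=j$. It survives a change of level from $d'$ to $d$ at time $\tau$, because
$$\rho_{d'}=\rho_dS_{d'+1}\cdots S_d\le\rho_d\tau^{d-d'}.$$
So Lemma 2 applies at the start of the block. Since $G$ is nonincreasing, $\bar Y^{(d)}$ follows $P^{(d)}$ for a while and is then constant. This gives (15) for $i=d$, and successive integrations give it for smaller $i$.

*Step 2: each failure limits the clairvoyant.* Suppose that a block of level $d$, starting at $\tau<1$, fails. We have $b\tau+2h\le b^2\tau$, and $\kappa(\tau)g(s)\le G(s)$ for $s\ge\tau$. Hence (13) yields
$$I(b^3\tau)-I(b^2\tau)\le b^{3p}a_\tau,\qquad a_\tau:=\frac{\tau^{p-1}\rho_d\,h^{d+1-\mu}}{\rho_j\,\Gamma\,\kappa(\tau)}.\tag{16}$$
We show that $a_\tau\le\tau/S_{d+1}+h^\nu$ for some $\nu=\nu(\mu,\delta)>0$.

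If $d=\mu-1$, then $a_\tau\le\tau^{p-1}/\rho_j$. This is at most $\tau$ for $p\ge2$ and equals $h^\gamma$ for $p=1$.

If $d\le\mu-2$, then $p\ge2$. Put $S=S_{d+1}$. From $\rho_d=S\rho_{d+1}$ and (7),
$$a_\tau=\frac{\kappa(S)}{\kappa(\tau)}\Big(\frac\tau S\Big)^{p-1}\prod_{i=1}^j\frac{S_i}S,\qquad\text{where}\quad\frac{\kappa(S)}{\kappa(\tau)}\le\frac S\tau.$$
There are three possibilities.

- If $j\ge1$, then $a_\tau\le S_1/S_2=h^{\sigma_2-\sigma_1}$.
- If $j=0$ and $\mu\ge3$, then $a_\tau\le\tau/S$.
- If $j=0$ and $\mu=2$, then $S=h^{(1-\delta)/2}$ and $\kappa(S)=h^{-\delta}$, so $a_\tau=\max\{\tau/S,h^\gamma\}$.

Within each level, the terms $\tau/S_{d+1}$ form a geometric series with sum at most $2$. At most $1+\log_b(1/h)$ blocks start before time $1$. Thus $\sum a_\tau\le c$, uniformly in $h$. Also $I(b^2h)\le b^{2p}I(h)\le b^{2p}$, because $g$ is nonincreasing.

Consequently there is $c_*=c_*(\mu,\delta)\ge1$ such that $I(b^2\tau)\le c_*$ whenever all blocks preceding the one at $\tau$ started before time $1$ and failed. Set $R=(\mu+1)c_*+1$.

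Since $g\ge\phi(1)$ on $(0,1]$, we have $\phi(1)\le pI(1)$, and (11) gives $I(1)>c_*$. By induction, every block that is reached has
$$b^2\tau<1,\qquad\phi(b^2\tau)\ge R-c_*\ge1.$$
Some block therefore succeeds. For that block, $Y$ vanishes after $b\tau+2h\le b^2\tau$. It remains to prove (14) at times $t\le1$ with $\phi(t)\ge1$.

*Step 3: smoothing.* Since $Y=t^j/j!$ for $t\le2h$, the initial data are correct. The value $Y(t)$ uses $\bar Y$ on $J=[t-2h,t-h]$, which contains at most one block boundary. Let $d$ be the level at the left end of $J$. Then $\bar Y\in W^{d+1,\infty}$ on $J$, and
$$|\bar Y^{(d+1)}|\le\Gamma h^{\mu-d-1}G(t)\quad\text{on }J.$$
Where the level is $d$, this follows from (13) and Lemma 2. Where it is $d'>d$, integrate the corresponding bound for $\bar Y^{(d'+1)}$ a total of $d'-d$ times, from zero data, over a time at most $h$.

For $d<i\le\mu$, placing $i-d-1$ derivatives on $\eta_h$ gives $|Y^{(i)}(t)|\le c\Gamma h^{\mu-i}G(t)$, which implies (14). For $i\le d$, (15) and the formula for $\bar Y$ before time $h$ give $|Y^{(i)}(t)|\le c\Gamma\le c\Gamma\phi(t)$. ∎

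### C. Feedback Law

The feedback uses a look-ahead of $3h$. The whole design is therefore run with $h/3$ in place of $h$. This changes only constants, so we keep the letter $h$.

Consider each coordinate of chain $\alpha$ with initial value $a\ne0$ and depth $p$. Run the planner with $j=\mu-p$ and the envelopes $(Rc_N/|a|)(\phi,\psi)$, and form $aY^{(\mu-\mu_\alpha)}$. Let $y_\alpha^*$ be the sum of these functions over the coordinates of the chain. Then $\tilde y_\alpha=y_\alpha-y_\alpha^*$ has zero initial data.

Put $w^*_\alpha=(y^*_\alpha)^{(\mu_\alpha)}$, let $q=0$ for $t\le0$, and define
$$\begin{aligned}
q_\alpha&=\tilde y_\alpha^{(\mu_\alpha-1)}+\eta_h*q_\alpha,&\beta(t)&=\int_{t+2h}^{t+3h}\phi(s)\,ds,\\
v&=(\dot\beta-\bar\Delta)\,q/\beta,&u&=D^{-1}(w^*+v-\dot\eta_h*q).
\end{aligned}\tag{17}$$
The convolutions use only values of $q$ that are at least $h$ old. The variable $q$ is a variant of the integral sliding variable of [17], and $v$ is a boundary-layer feedback as in [18]. The term $\dot\beta q/\beta$ is the envelope-rate term of [1], applied here to a fully actuated variable.

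### D. Feasibility and Stability Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\mu\ge2$ and $\delta\in[0,1]$, with $\delta<1$ if $\mu=2$. There is a constant $c_1$, independent of $h$, such that for every warning time $0<h\le1$ the controller (17) achieves the margins*
$$C_e=c_1h^{-\gamma_\mu(\delta)},\qquad C_u=c_1h^{-\gamma_\mu(\delta)-\delta}.$$

*Proof.* Take a feasible instance. By (10), each planner's envelopes satisfy (11). Lemma 3 gives
$$|(y_\alpha^*)^{(i)}|\le c\Gamma\phi\quad(i<\mu_\alpha),\qquad\|w^*\|\le c\Gamma h^{-\delta}\psi.$$
On successive intervals of length $h$, the closed loop is an ordinary differential equation that is locally Lipschitz in the state. It has a unique maximal solution, on which we argue.

By (3) and (17), $\dot q=v+\Delta$. Hence $\hat q=q/\beta$ satisfies $\beta\dot{\hat q}=-\bar\Delta\hat q+\Delta$, and
$$\frac{d}{dt}\|\hat q\|^2\le\frac{2\bar\Delta}\beta\|\hat q\|(1-\|\hat q\|).$$
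Since $\hat q(0)=0$, we obtain $\|q\|\le\beta$. In particular, $\|q(s)\|\le h\phi(t)$ for $s\in[t-2h,t]$, so $\|\dot\eta_h*q\|\le c\phi$.

Let $Z_\alpha$ be the $(\mu_\alpha-1)$-fold integral of $q_\alpha$ from $0$. Then $\tilde y_\alpha=Z_\alpha-\eta_h*Z_\alpha$. Because convolution with $\eta_h$ fixes polynomials, Taylor's formula gives
$$|\tilde y_\alpha^{(i)}(t)|\le c\sup_{[t-2h,t]}\|q\|\le c\phi(t),\qquad i<\mu_\alpha.$$

The block $z_0$ does not depend on the input, so feasibility gives $\|z_0\|\le c\phi$. Thus $\|e\|\le c\Gamma\phi$. Since $|\dot\beta|\le\phi$, we also have $\|v\|\le\phi+\bar\Delta\le c\Gamma\psi$, and so $\|u\|\le c\Gamma h^{-\delta}\psi$. These bounds make the solution global. The inequalities following (8) finish the proof. ∎

**Remark 1.** One may add $\hat K_x(t)x+K_rr$ to $u$, for any estimate with $\|\hat K_x\|\le\bar K_x$, after enlarging $c_\Delta$. Parameter adaptation is thus allowed but not needed.

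**Remark 2.** If $\mu=1$, take $R=2$ and $Y(t)=(1-\int_0^t\psi)_+$. While $Y>0$ we have $I_1<1$, hence $\phi>1$. The proof above then gives margins that are bounded uniformly in $h\in(0,1]$.

## IV. Designing Worst-Case Constraints

**Theorem 2.** *Let $\mu$ and $\delta$ be as in Theorem 1. There are $c_0,h_0>0$ such that, for warning times $0<h\le h_0$, no controller achieves the margins*
$$C_e=c_0h^{-\gamma_\mu(\delta)},\qquad C_u=c_0h^{-\gamma_\mu(\delta)-\delta}$$
*under Assumptions 1 and 2. This remains true for any single known plant (1), with zero reference, one fixed initial error, and $C^\infty$ envelopes whose initial and limiting values are known. If $\delta=1$, it remains true with $C_u=\infty$.*

*Proof.* Suppose a controller achieves $(\epsilon\Gamma,\epsilon\Gamma h^{-\delta})$. We derive a contradiction for small $\epsilon$ and $h$. Constants $c$ do not depend on $\epsilon$.

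Take $r=0$ and $x_r=0$. Choose $e(0)$ so that only the first coordinate of one longest chain is nonzero. Let $y$ be this coordinate, rescaled so that $y(0)=1$. Take $\|e(0)\|$ to be a sufficiently small constant. Then, for every $S\in(0,1]$, the motion $y=\chi(t/S)$, with everything outside this chain at zero, has
$$\|e\|\le S^{1-\mu},\qquad\|u\|\le S^{-\mu},$$
and is at rest after time $S$.

On any feasible instance with $\phi_e\le\phi_u$, (3) shows that the controller's trajectory obeys
$$|y^{(i)}|\le c\epsilon\Gamma\phi_e\quad(i<\mu),\qquad|y^{(\mu)}|\le c\epsilon\Gamma h^{-\delta}\phi_u.\tag{18}$$

*Step 1: the test envelopes.* Fix a smooth positive function $\omega$ with $\omega=1$ on $(-\infty,1]$, $0\le-\omega'\le\omega$ everywhere, and $-\omega'=\omega$ on $[2,\infty)$. Then $\omega(\xi)\le\exp(2-\xi)$.

Put $\ell_k=(S_k^{1-\mu},S_k^{-\mu})$ and $\ell_\infty=(h^\gamma,h^\gamma)$. For $1\le k\le\mu$ and times $t_i\in[0,S_i]$ to be chosen, define the pair $E_k=(\phi_e,\phi_u)$ by
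$$E_k(t)=\ell_\infty+(\ell_k-\ell_\infty)\,\omega\Big(\frac{t-S_k}h\Big)+\sum_{i=1}^{k-1}(\ell_i-\ell_{i+1})\,\omega\Big(\frac{t-t_i}h\Big).\tag{19}$$

Every coefficient vector in (19) is nonnegative. Its first entry is at most its second, since $S^{-\mu}-S^{1-\mu}$ is nonnegative and decreasing on $(0,1]$. Also $-\dot E_k\le E_k/h$ and $1/h\le\lambda$. So both assumptions hold.

Each $E_k$ starts at $\ell_1$ and tends to $\ell_\infty$. It is feasible, because $E_k\ge\ell_k$ on $[0,S_k]$. The pairs $E_k$ and $E_{k+1}$ agree on $[0,t_k+h]$. As $\theta\le h$, they produce the same trajectory up to $t_k$.

Let $\Lambda=2+(\mu+\gamma)\log(1/h)$. Each term of (19) containing $\omega$ is at most $\ell_\infty$ once a time $\Lambda h$ has passed since its switching time $t_i$ or $S_k$. For small $h$, any fixed power of $\Lambda$ is negligible compared with $\Gamma$, with $S_1/h$, and with $S_{k+1}/S_k$ for $k\le\mu-2$. The same holds for $S_\mu/S_{\mu-1}$ if $\delta<1$.

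*Step 2: a braking estimate.* Define
$$N_k(t)=\max_{k\le i<\mu}h^{i-k}|y^{(i)}(t)|,\qquad N_\mu=0.$$
For $1\le k<\mu$, say that a pair $E$ *drops from $\ell_k$ at $t$* if
$$E(t+h\xi)\le c\,\ell_k(1+\xi)^{-\mu-1}\qquad\text{for }0\le\xi\le\Lambda.$$
In that case, with $t^+=t+\Lambda h$, we claim that
$$N_k(t)\le|y^{(k)}(t^+)|+c\Lambda^\mu hN_{k+1}(t^+)+c\epsilon\rho_k.\tag{20}$$

Expand $h^{i-k}y^{(i)}(t)$ about $t^+$, with integral remainder in $y^{(\mu)}$. The polynomial part is bounded by the first two terms on the right of (20). By (18), the remainder is at most
$$h^{i-k}\int_t^{t^+}(s-t)^{\mu-1-i}|y^{(\mu)}(s)|\,ds\le c\epsilon\Gamma h^{-\delta}h^{\mu-k}S_k^{-\mu}.$$
Alternatively, put the remainder in $y^{(\mu-1)}$, and use (18) directly when $i=\mu-1$. This gives the same estimate with $S_k/h$ in place of $h^{-\delta}$. By (7), the better of the two remainder bounds is $c\epsilon\rho_k$. This proves (20).

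*Step 3: raising the peak one derivative at a time.* We choose $t_1,\dots,t_{\mu-1}$ in turn, with $t_k\le S_k$ and consecutive gaps at least $\Lambda h$, so that
$$N_k(t_k)\ge6^{-k}\rho_k\qquad\text{under }E_k.\tag{21}$$
Suppose the earlier times are chosen, and run the controller under $E_k$. Put $t'=0$ if $k=1$, and $t'=t_{k-1}+\Lambda h$ otherwise. Put $t''=S_k+\Lambda h$. For small $h$, $t'\le S_k$ and $t''\le2S_k$.

From $t''$ on we have $E_k\le c\ell_\infty$, so $|y^{(i)}|\le c\epsilon$ for $i<\mu$. For $t\ge S_k$ and $\xi\ge0$,
$$E_k(t+h\xi)\le\exp(2-\xi)\,\ell_k+\mu\ell_\infty.$$
Thus $E_k$ drops from $\ell_k$ at every such $t$, and (20) gives
$$N_k(t)\le c\epsilon\rho_k\qquad(t\ge S_k).\tag{22}$$

Let $M$ be the maximum of $N_k$ on $[t',t'']$. Integrating $y^{(k)}$ gives
$$|y^{(k-1)}(t')|\le2S_kM+c\epsilon.$$
If $k=1$, the left side equals $1=\rho_0$. If $k\ge2$, then
$$E_k(t_{k-1}+h\xi)\le\exp(2-\xi)\,\ell_{k-1}+\ell_k+\mu\ell_\infty,$$
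so $E_k$ drops from $\ell_{k-1}$ at $t_{k-1}$. Moreover, (21) for $k-1$ still holds under $E_k$, by Step 1. Apply (20) at $t_{k-1}$, using $c\Lambda^\mu h\le S_k$. In both cases we obtain
$$6^{1-k}\rho_{k-1}\le3S_kM+c\epsilon\rho_{k-1}.$$
For small $\epsilon$, this gives $M\ge6^{-k}\rho_{k-1}/S_k=6^{-k}\rho_k$. By (22), the maximum is attained at some $t_k\in[t',S_k]$. This proves (21).

*Step 4: the last drop.* Under $E_\mu$, (21) gives
$$|y^{(\mu-1)}(t_{\mu-1})|\ge6^{1-\mu}\Gamma.$$
If $\delta<1$, then $E_\mu$ drops from $\ell_{\mu-1}$ at $t_{\mu-1}$, as in Step 3. Since $\ell_\mu=(1,1)$, we have $\phi_e(t_{\mu-1}+\Lambda h)\le c$. So (18) and (20) bound the left side by $c\epsilon\Gamma$.

If $\delta=1$, then $\ell_{\mu-1}=(1,1)$ and $\phi_e(t_{\mu-1})\le c$, so (18) gives the same bound directly. Either case is a contradiction for small $\epsilon$.

Finally, if $\delta=1$, then $\kappa(S_k)=S_k/h$ for all $k$. Only the second expansion in Step 2 is needed, so the bound on the controller's input is never used. ∎

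## V. Discussion on the Margins

### A. Significance of the Exponent

Taking $\delta=0$ in both theorems gives the main result.

**Corollary 1.** *Under Assumptions 1 and 2, with $\mu\ge2$, the infimum of all $C$ for which the margins $(C,C)$ are achievable is $\Theta(h^{-\mu(1-1/\mu)^\mu})$ as $h\to0$.*

For $\mu=2,3,4,5$ the exponents are $\frac12$, $\frac89$, $\frac{81}{64}$ and $\frac{1024}{625}$. The exponent is always below $0.37\mu$. By comparison, removing a unit error within the warning time can require an input of order $h^{-\mu}$.

With $\theta=0$, the optimal margin is $\Theta(\lambda^{\mu(1-1/\mu)^\mu})$ as $\lambda\to\infty$. The lower bound covers every fixed rule that reads current values and derivatives of the envelopes, including the law of [1] with fixed gains. It does not cover a design tuned to the entire envelope in advance.

### B. Relation to the Feasibility Condition C1

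The proof of Theorem 1 uses feasibility only through (10) and the bound $\|z_0\|\le c\phi$. For envelopes known in advance, take $\theta=1$ and $\lambda=\infty$. These two explicit conditions are then necessary for feasibility, and sufficient up to constant margins.

The pointwise condition C1, as stated in the August 2025 version of [1], is not sufficient in general. The first example there has $\dot x_1=x_2$. Take zero reference, $e(0)=(a,0)$, and
$$\phi_e(t)=\frac a4+\frac{1-a/4}{1+\varkappa t},$$
with $a\in(0,1)$ small enough that $e(0)$ lies in the barrier domain. The error constraint forces $|\dot e_1|\le1$, so $e_1(a/4)\ge3a/4$. For large $\varkappa$, however, $\phi_e(a/4)<a/2$. No input meets the constraint, although C1 holds for a large constant $\phi_u$. The closed-loop error equation in [1] uses $BB^\dagger=I$, which requires $m=n$.

### C. Only State Constraint

Let $\mu\ge3$, and release the controller from its input constraint. By (5) and the case $\delta=1$ of both theorems, the best error margin is $\Theta(h^{-\gamma_{\mu-1}(0)})$. Unlimited input is therefore worth exactly one integrator. An input margin $1/h$ times the error margin already gives the full benefit.

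### D. Role of Assumption 2

Without Assumption 2, finite margins may not exist for any $h\in(0,1]$. Consider $\ddot y=u$, starting from $(1,0)$, with zero reference. For large $S$ and a suitable fixed $c$, the pair $c\,(1,S^{-2})\,\omega((t-S)/h)$ is feasible. Finite margins force
$$|y(S)|\le\int_S^\infty(s-S)|u(s)|\,ds=O(S^{-2}).$$
Hence $|\dot y(t_1)|\ge1/(2S)$ at some $t_1\le S$.

The pair $c\,(1,\,S^{-2}\omega((t-t_1)/h))$ agrees with the first up to $t_1+h$, and is feasible with $u=0$. Under it, the controller can change the velocity after $t_1$ by only $O(S^{-2})$. So $y$ is unbounded.

## VI. Examples

The following examples evaluate (4) exactly; no simulation is involved.

### A. Example 1

The lateral bicycle model of [1] has $\mu=2$, so $\gamma=(1-\delta)/2$. For every fixed $\delta\in[0,1)$, the optimal margins satisfy $C_eC_u=\Theta(1/h)$. Error slack and input slack can be exchanged one for one.

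### B. Example 2

For a controllable third-order plant with one input,
$$\gamma_3(\delta)=\max\Big\{\frac{8-5\delta}9,\ \frac{4-\delta}6\Big\},$$
with a corner at $\delta=4/7$.

At $\delta=0$, a possible collapse of the envelopes at time $h^{5/9}$ forces a velocity of order $h^{-5/9}$. The envelopes drop partway instead. A possible collapse at time $h^{1/3}$ then forces an acceleration of order $h^{-8/9}$. Finally the envelopes drop to order one, too quickly for a controller with a smaller order of margin to remove that acceleration.

## VII. Conclusion

For linear plants with matched uncertainty and nonincreasing envelopes satisfying Assumption 2, we have found the exact order of the slack needed when the envelopes are revealed at short notice. With equal margins, the exponent depends only on the controllability index. Interruptible maneuvers attain it, and $\mu-1$ successive drops of the envelopes show that it cannot be improved. The constants have not been optimized. Disturbances, measurement noise, envelopes that can grow again, and margins with $C_u<C_e$ are not treated here.
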